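\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\apx}{\mathrm{apx}}
\newcommand{\err}{\mathrm{err}_2}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\Normal}{\mathcal{N}}
\DeclareMathOperator*{\ex}{\mathbb{E}}
\DeclareMathOperator*{\pr}{\mathbb{P}}
\DeclareMathOperator{\poly}{poly}

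\title{Tight Bounds for Agnostically Learning Sigmoid Neurons\\ without Anti-Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to polylogarithmic factors, how accurately an efficient statistical query (SQ) algorithm can learn a misspecified logistic model when the marginal is only assumed to be concentrated. Suppose that the marginal is subgaussian and that $\ex[y|\x]$ is within squared distance $\eta$ of a sigmoid neuron with weights of norm at most $B$. A theorem of Gollakota, Gopalan, Klivans and Stavropoulos \cite{GGKS23} implies that logistic regression estimates $\ex[y|\x]$ with squared error $O_B(\eta\, e^{B\sqrt{\ln(1/\eta)}})$. We prove that every efficient SQ algorithm, whatever the form of its predictor, incurs error about $\eta\, e^{(B/2)\sqrt{\ln(1/\eta)}}$, and we give a polynomial-time algorithm that attains this error. The approximation factor of logistic regression can therefore be improved to its square root, and no further. In particular, a constant factor is out of reach for every fixed $B>0$. Our upper and lower bounds match for all tails between subexponential and subgaussian.
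\end{abstract}

\section{Introduction}

The logistic model is among the most widely used Generalized Linear Models (GLMs). It postulates that labeled examples $(\x,y)$ satisfy $\ex[y|\x]=\sigma(\w\cdot\x)$, where $\sigma(t)=1/(1+e^{-t})$ is the sigmoid and $\w$ is unknown. When the postulate is exactly true, logistic regression and GLMtron \cite{KKKS11} efficiently estimate $\ex[y|\x]$ to any desired accuracy.

We study the agnostic setting, in which the model is only an approximation. Let $D$ be a distribution over $\R^d\times[0,1]$ and let $p^*(\x)=\ex[y|\x]$. The squared error of a predictor $p$ splits as
\begin{equation}\label{eq:split}
  \err(p)=\ex[(y-p(\x))^2]=\ex[(y-p^*(\x))^2]+\exc(p),
  \qquad \exc(p)=\ex[(p(\x)-p^*(\x))^2].
\end{equation}
We call $\exc(p)$ the excess error. Let $\opt$ and $\apx$ be the minimum values of $\err$ and $\exc$, respectively, over the neurons $\sigma(\w\cdot\x)$ with $\|\w\|_2\le B$. Gollakota, Gopalan, Klivans and Stavropoulos \cite[Theorem 4.1]{GGKS23} proved that under any subgaussian marginal, an $\epsilon$-approximate minimizer $p$ of the logistic loss satisfies
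\begin{equation}\label{eq:ggks}
  \err(p)\le C\,\opt\cdot\exp\Big(B^2+B\sqrt{\ln(1/\opt)}\Big)+2\epsilon .
\end{equation}
The logistic loss does not change when $y$ is replaced by $p^*(\x)$, so \eqref{eq:ggks} also holds with $\exc$ and $\apx$ in place of $\err$ and $\opt$. We focus on this second form. It is the informative one for binary labels, because $\opt$ then includes the label noise and is typically a constant even when the model is exactly true.

The appeal of \eqref{eq:ggks} is that it needs no anti-concentration. Its cost is a factor that is unbounded even for $B=1$, whereas a constant factor is achievable under stronger distributional assumptions \cite{DKTZ22}. The factor comes from a truncation step, and one might suspect that it is an artifact of the proof or of the algorithm. Our main result is that half of its exponent is inherent. In the informal statements below, $B>0$ is fixed, $\eta$ is an upper bound on $\apx$, and $\widetilde O,\widetilde\Omega$ hide powers of $\ln(1/\eta)$.

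\begin{theorem}[Informal, see Theorem \ref{thm:lower}]\label{inf:lower}
For every SQ algorithm with polynomially many queries of inverse polynomial tolerance, there is a distribution with a subgaussian marginal, binary labels and $\apx\le\eta$ on which its output satisfies
\[
  \exc(p)\ge\widetilde\Omega\Big(\eta\cdot e^{\frac B2\sqrt{\ln(1/\eta)}}\Big).
\]
\end{theorem}

The theorem places no restriction on the form of $p$. The obstacle is computational, since exhaustive minimization of the empirical squared error reaches $\apx+\epsilon$ with $\poly(d,1/\epsilon)$ samples.

This leaves a factor of two between the exponents. We show that \eqref{eq:ggks} is tight for logistic regression (Proposition~\ref{prop:lr}), but that another algorithm meets the lower bound.

\begin{theorem}[Informal, see Theorem \ref{thm:upper}]\label{inf:upper}
There is a polynomial-time SQ algorithm that, on every distribution with a subgaussian marginal and $\apx\le\eta$, outputs a decision list of sigmoid neurons with
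\[
  \exc(p)\le\widetilde O\Big(\eta\cdot e^{\frac B2\sqrt{\ln(1/\eta)}}\Big).
\]
\end{theorem}

Both theorems extend to tails of the form $\exp(-r^\gamma)$ with $1\le\gamma\le2$. In every case the optimal error is $\eta\,e^{b^*}$ up to polylogarithmic factors, where $b^*$ is the value of a small geometric program (Definition~\ref{def:bstar}). For subexponential tails the optimal error is a power of $\eta$ that depends on $B$. For example, at $B=1/2$ it is $\eta^{4/5}$, while logistic regression can incur $\eta^{3/4}$.

\paragraph{Where the constant $1/2$ comes from.}
Logistic regression fails when a heavy cluster lies where the sigmoid is flat, at $\w\cdot\x\approx-b$, and a cluster $e^{b}$ times lighter lies where it is steep, at $\w\cdot\x\approx0$. A change of about $e^{-b}$ in the labels of the heavy cluster then outweighs the entire light cluster. Subgaussian tails confine both clusters to a ball of radius about $\sqrt{\ln(1/\eta)}$, which permits $b\approx B\sqrt{\ln(1/\eta)}$.

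To defeat every efficient algorithm, the light cluster must also be hidden. The center of the heavy cluster is easy to estimate, and a displacement along that known direction is easy to detect. We therefore displace the light cluster in a secret orthogonal direction. Now the norm of $\w$ and the radius of the ball are each shared between two orthogonal directions, and each loses a factor of $\sqrt2$. Our algorithm shows that this loss cannot be avoided by a better construction. Ridge regularization makes the remaining error $\w^*-\w$ of an estimate $\w$ point, up to a small tolerance, at no more than a right angle from $\w$. It follows that the points on which $\w$ is confidently wrong lie in a wedge far from the origin. We can thus commit to the confident predictions, delete those points, and fit again.

\subsection{Background and Relation to Prior Work}

The closest work is \cite{GGKS23}, whose distributional assumption we adopt. Our analysis starts from their idea of comparing the logistic and squared losses pointwise and truncating. Their lower bound, adapted from \cite{DKMR22}, uses $B=\poly(d)$ and controls only second moments, so it does not address \eqref{eq:ggks}. The SQ bounds of \cite{GGK20} for Gaussian marginals concern error $\opt+\epsilon$ and are compatible with a constant factor. We know of no earlier lower bound on the approximation factor that grows as $\eta\to0$ for the sigmoid with fixed $B$ under subgaussian marginals.

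On the algorithmic side, constant factors are known for bounded marginals with fixed parameters \cite{FCG20}, for marginals that are both concentrated and suitably spread out \cite{DKTZ22}, and for Gaussian marginals even with an unknown monotone activation \cite{WZDD25}. The kernel method of \cite{SSS11} reaches $\opt+\epsilon$ on the unit ball in time exponential in $B$. Misspecified GLMs with noisy binary labels are studied in \cite{CKMY20}, with classification error as the objective.

Our lower bound uses the hidden direction method of \cite{DKS17}, including their use of Legendre polynomials to match moments. The idea that a small perturbation of many labels can conceal a rare region appears in the lower bound of \cite{DKKTZ22} for biased halfspaces with Massart noise. It also appears in the work of Guo and Vijayaraghavan \cite{GV25}, who rule out a constant factor for correlational queries and ReLUs with arbitrary bias. Both papers use a Gaussian marginal. For a fixed sigmoid we need a rare region that is far heavier than a Gaussian tail, and so the marginal has to be hidden along with the labels.

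Our algorithm borrows the outline of \cite{DGT19}, which repeatedly minimizes a convex surrogate and removes the points of large margin. The basic inequality that we use for ridge regularization is classical \cite{EHN96}. What is new is its use, together with the tail bound, to certify the predictions on the removed points.

\paragraph{Limitations and directions for future work.}
Our lower bound holds for all SQ algorithms in the excess error form of \eqref{eq:ggks}. In the form with $\err$ and $\opt$, it holds for SQ algorithms whose queries are affine in the label (Corollary~\ref{cor:affine}). These include gradient methods for the squared loss and for any matching loss. We do not rule out a better bound in terms of $\opt$ from an algorithm that treats real-valued labels nonlinearly. Our hard marginals put most of their mass at the origin, which concentration allows but anti-concentration does not. It would be interesting to derive the same threshold from a cryptographic assumption, and to decide whether a proper learner can attain it.

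\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\varphi$ for the standard normal density, $\varphi_s(t)=\varphi(t-s)$, and $G$ for a standard normal variable. Throughout,
\[
  B>0,\qquad \gamma\in[1,2],\qquad L=\ln(1/\eta)\ge2,\qquad R=2(1+B)L .
\]

\begin{definition}[Instances]
As in \cite{GGKS23}, a marginal is $(1,\gamma)$-concentrated if $\pr[|\vv\cdot\x|\ge t]\le\exp(-t^\gamma)$ for all unit vectors $\vv$ and all $t\ge0$. A distribution over $\R^d\times[0,1]$ is a \emph{$(B,\gamma,\eta)$-instance} if its marginal is $(1,\gamma)$-concentrated and some $\w^*$ with $\|\w^*\|\le B$ satisfies $\ex[(p^*(\x)-\sigma(\w^*\cdot\x))^2]\le\eta$.
\end{definition}

\begin{definition}[Statistical Queries \cite{Kea98}]
An SQ algorithm with tolerance $\tau$ adaptively chooses functions $q:\R^d\times[0,1]\to[-1,1]$. For each one, an oracle returns an arbitrary number within $\tau$ of $\ex_D[q(\x,y)]$. A query is \emph{affine in the label} if it has the form $q_0(\x)+y\,q_1(\x)$.
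\end{definition}

The next quantity governs both of our bounds. In the picture above, $\rho$ is the distance of the heavy cluster from the origin and $r$ is the orthogonal displacement of the light cluster. The clusters have masses about $\eta e^{2b}$ and $\eta e^{b}$.

\begin{definition}[Critical Depth]\label{def:bstar}
Let $b^*=b^*(B,\gamma,L)$ be the largest $b>0$ for which there are $\rho,r>0$ with
\begin{equation}\label{eq:program}
  \frac{b^2}{\rho^2}+\frac{b^2}{r^2}\le B^2,\qquad
  \rho^\gamma\le L-2b,\qquad
  (\rho^2+r^2)^{\gamma/2}\le L-b .
\end{equation}
\end{definition}

Small values of $b$ are feasible, and the maximum is attained by compactness, since $\rho,r\ge b/B$. Clearly $b^*<L/2$, and $b^*$ is non-decreasing in $L$. The following values are computed in Appendix~\ref{app:tech}.

\begin{proposition}[Values of the Critical Depth]\label{prop:values}\leavevmode
\begin{enumerate}
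\item If $\gamma=2$ and $L\ge\frac32B^2$, then $b^*=\frac B2\sqrt{L+B^2/16}-B^2/8$.
\item If $\gamma\in(1,2]$ and $B$ are fixed, then $b^*=(\frac B2+o(1))L^{1/\gamma}$ as $L\to\infty$.
\item If $\gamma=1$, then $b^*/L$ depends only on $B$. It equals $B/(2+B)$ for $B\le2-\sqrt2$, and it tends to $1/2$ as $B\to\infty$.
\end{enumerate}
\end{proposition}

\section{Distortion Bounds for the Regularized Logistic Loss}\label{sec:distortion}

This section analyzes one run of ridge-regularized logistic regression on a subset $S$ of the domain. We measure accuracy by the symmetrized Kullback--Leibler divergence
\[
  J(t,z)=(\sigma(t)-\sigma(z))(t-z)\ge0 .
\]

\begin{definition}[Regularized Solutions]\label{def:solution}
For $S\subseteq\R^d$ and $a\ge0$, let
\[
  F(\w)=\ex\Big[\ind_S(\x)\big(\ln(1+e^{\w\cdot\x})-y\,\w\cdot\x\big)\Big]+\frac\lambda2\|\w\|^2,
  \qquad \lambda=\frac{11R^3e^a\eta}{B^2}.
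\]
A vector $\w$ with $\|\w\|\le B$ is an \emph{$(S,a)$-solution} if $\nabla F(\w)\cdot(\w-\w')\le\eta$ whenever $\|\w'\|\le B$.
\end{definition}

If few points of $S$ lie deeper than $a$ in the flat part of the sigmoid, then a solution loses a factor of only about $e^a$. The regularizer also yields an angle condition.

\begin{theorem}[Accuracy and Angle of Regularized Solutions]\label{thm:ridge}
Consider a $(B,\gamma,\eta)$-instance. Suppose that $S\subseteq\R^d$ and $a\ge0$ satisfy
\begin{equation}\label{eq:invariant}
  \pr\big[\x\in S,\ |\w^*\cdot\x|>a\big]\le\eta e^{2a}.
\end{equation}
Then every $(S,a)$-solution $\w$ satisfies
\begin{align}
  \ex\big[\ind_S\,J(\w\cdot\x,\w^*\cdot\x)\big]&\le11R^3e^a\eta,\label{eq:accuracy}\\
  \w\cdot\w^*&\ge\|\w\|^2-B^2/R^2.\label{eq:angle}
\end{align}
\end{theorem}

The proof uses the following elementary bounds.

\begin{lemma}[Pointwise Distortion]\label{lem:pointwise}
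For all $t,z\in\R$,
\[
  J(t,z)\ge\frac{e^{-\min\{|t|,|z|\}}}{4}\cdot\frac{(t-z)^2}{1+|t-z|}
  \qquad\text{and}\qquad (\sigma(t)-\sigma(z))^2\le J(t,z).
\]
If $z_0\ge0$ and either $t,z\ge z_0$ or $t,z\le-z_0$, then $(\sigma(t)-\sigma(z))^2\le e^{-z_0}J(t,z)$.
\end{lemma}

\begin{proof}
We have $\frac14e^{-|u|}\le\sigma'(u)\le e^{-|u|}$ for all $u$. The last two claims follow from the mean value theorem. For the first, assume by symmetry that $|z|\le|t|$. Integrating $\sigma'(z+u)\ge\frac14e^{-|z|-|u|}$ gives $|\sigma(t)-\sigma(z)|\ge\frac14e^{-|z|}(1-e^{-|t-z|})$. Finally, $1-e^{-u}\ge u/(1+u)$ for $u\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ridge}]
Write $t=\w\cdot\x$, $z=\w^*\cdot\x$, $\Delta=t-z$, $J=J(t,z)$ and $\xi=p^*(\x)-\sigma(z)$, so that $\ex[\xi^2]\le\eta$. Since $\nabla F(\w)=\ex[\ind_S(\sigma(t)-\sigma(z)-\xi)\x]+\lambda\w$, taking $\w'=\w^*$ in Definition~\ref{def:solution} gives
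\begin{equation}\label{eq:vi}
  \ex[\ind_SJ]+\lambda\,\w\cdot(\w-\w^*)\le\ex[\ind_S\,\xi\Delta]+\eta .
\end{equation}
We split $\ex[\ind_S\,\xi\Delta]$ over three events.

\emph{The event $|\Delta|>2R$.} We have $|\Delta|\le2B|X|$, where $X$ is the projection of $\x$ on a unit vector. On this event $|X|>2L$. Since $\pr[|X|\ge u]\le e^{-u}$ for $u\ge1$,
\[
  \ex[\Delta^2\ind\{|\Delta|>2R\}]\le4B^2(4L^2+4L+2)e^{-2L}\le8R^2\eta^2 .
\]
By Cauchy--Schwarz, the contribution is at most $3R\eta$.

\emph{The event $|\Delta|\le2R$, $|z|>a$.} By Cauchy--Schwarz and \eqref{eq:invariant}, the contribution is at most $2R\sqrt{\eta\cdot\eta e^{2a}}=2Re^a\eta$.

\emph{The event $|\Delta|\le2R$, $|z|\le a$.} Lemma~\ref{lem:pointwise} and $R\ge4$ give $J\ge\Delta^2/(10Re^a)$. Hence $\xi\Delta\le\frac12J+5Re^a\xi^2$, and the contribution is at most $\frac12\ex[\ind_SJ]+5Re^a\eta$.

Let $N=11Re^a\eta$, so that $\lambda=NR^2/B^2$. Substituting the three bounds in \eqref{eq:vi} yields
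\[
  \tfrac12\ex[\ind_SJ]+\lambda\,\w\cdot(\w-\w^*)\le N .
\]
Dropping the first term proves \eqref{eq:angle}. Also $\w\cdot(\w-\w^*)=\|\w-\w^*/2\|^2-\|\w^*\|^2/4\ge-B^2/4$. Therefore $\ex[\ind_SJ]\le N(2+R^2/2)\le NR^2$, which is \eqref{eq:accuracy}.
\end{proof}

\section{Agnostically Learning Sigmoid Neurons}\label{sec:upper}

We now apply Theorem~\ref{thm:ridge} repeatedly, lowering $a$ by one in each round until it is close to $b^*$.

\begin{theorem}[Learning at the Critical Depth]\label{thm:upper}
There is an algorithm that, given $B,\gamma,\eta$ and samples from a $(B,\gamma,\eta)$-instance, uses $\poly(d,B,1/\eta)$ time and samples and with probability at least $9/10$ outputs $p:\R^d\to(0,1)$ with
\[
  \exc(p)\le C R^7\cdot\eta\,e^{b^*},
\]
where $C$ is a universal constant. It can also be implemented with $\poly(d,B,1/\eta)$ statistical queries of inverse polynomial tolerance, all affine in the label.
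\end{theorem}

\paragraph{The algorithm.}
Let $\ell=\ln(2000R^3)$ and choose $\beta\in(b^*,b^*+1]$. Start with $S=\R^d$ and $a=\lceil L/2\rceil$, and repeat the following steps.
\begin{enumerate}
\item Compute an $(S,a)$-solution $\w$.
\item If $a<\beta+\ell+1$, define $p(\x)=\sigma(\w\cdot\x)$ on $S$ and stop.
\item Let $h=a-\ell$ and $\rho=h/\|\w\|$, with $\rho=\infty$ if $\w=0$. If $\rho^\gamma<L-2a+3$, define $p(\x)=\sigma(\w\cdot\x)$ on $P=\{\x\in S:|\w\cdot\x|>h\}$ and remove $P$ from $S$. In this case we say that the round \emph{peels}.
\item Decrease $a$ by one.
\end{enumerate}
There are at most $L$ rounds, and $a\ge1$ in each of them. Step 1 is a smooth convex problem, whose implementation is given in Proposition~\ref{prop:implement}. The central point of the analysis is that the peeled points are rarely in the steep part of the true neuron.

\begin{lemma}[Confident Mistakes Are Rare]\label{lem:wedge}
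Suppose that a round peels and that its vector $\w$ satisfies \eqref{eq:angle}. Let $z_0=h-1-\beta\ge0$ and
\[
  W=\{\x:\ \w\cdot\x\ge h,\ \ \w^*\cdot\x\le z_0\}.
\]
Then $\pr[\x\in W\cup(-W)]\le\eta e^\beta$.
\end{lemma}

\begin{proof}
Because the round peels and $a\ge\beta+\ell+1$, we have $\rho^\gamma\le L-2\beta$. In particular $\rho\le L$, so $B\rho\le R$. Let $\ee=\w/\|\w\|$ and write $\w^*=w_0\ee+\w_\perp$ with $\w_\perp\perp\ee$. By \eqref{eq:angle}, $\|\w\|=h/\rho$ and $h\ge1$,
\[
  w_0\rho\ge h-\frac{B^2\rho^2}{R^2h}\ge h-1\ge\beta .
\]
Assume that $W$ is nonempty, and let $\x_0=\rho'\ee+\x_\perp$, with $\x_\perp\perp\ee$, be its point of least norm. Then $\rho'\ge\rho$. Setting $r=\|\x_\perp\|$, we get
\[
  \|\w_\perp\|\,r\ge-\w_\perp\cdot\x_\perp=w_0\rho'-\w^*\cdot\x_0\ge h-1-z_0=\beta .
\]
Hence $r>0$ and $\beta^2/\rho^2+\beta^2/r^2\le w_0^2+\|\w_\perp\|^2\le B^2$. The triple $(\beta,\rho,r)$ thus satisfies the first two constraints in \eqref{eq:program}. Since $\beta>b^*$, it violates the third, and so
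\[
  \|\x_0\|^\gamma\ge(\rho^2+r^2)^{\gamma/2}>L-\beta .
\]
As $W$ is closed and convex, every $\x\in W$ has $\x\cdot\x_0\ge\|\x_0\|^2$. Concentration in the direction of $\x_0$ now bounds the probability of $W\cup(-W)$ by $\exp(-\|\x_0\|^\gamma)\le\eta e^\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
By Proposition~\ref{prop:implement}, we may assume that Step 1 succeeds in every round. Within a round, write $t=\w\cdot\x$ and $z=\w^*\cdot\x$.

We first show by induction that \eqref{eq:invariant} holds at the start of every round. In the first round $\eta e^{2a}\ge1$. Suppose that it holds in a round that does not stop. If $|z|>a-1$ and $|t|\le h$, then $|t-z|\ge1$, and Lemma~\ref{lem:pointwise} gives $J(t,z)\ge e^{-h}/8$. By \eqref{eq:accuracy} and Markov's inequality,
\[
  \pr[\x\in S,\ |z|>a-1,\ |t|\le h]\le88R^3e^{-\ell}\,\eta e^{2a}\le\eta e^{2a-3}.
\]
If the round peels, no point with $|t|>h$ remains in $S$. If it does not, concentration gives $\pr[|t|>h]\le\exp(-\rho^\gamma)\le\eta e^{2a-3}$. In both cases, the remaining points with $|z|>a-1$ have mass at most $2\eta e^{2a-3}\le\eta e^{2(a-1)}$. This completes the induction, so Theorem~\ref{thm:ridge} applies in every round.

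Next, consider a round that peels. At a point of $P$ outside $W\cup(-W)$, either $t,z\ge z_0$ or $t,z\le-z_0$. Lemmas~\ref{lem:pointwise} and~\ref{lem:wedge}, together with \eqref{eq:accuracy} and $a-z_0=\beta+\ell+1$, give
\[
  \ex\big[\ind_P\,(\sigma(t)-\sigma(z))^2\big]
  \le\eta e^\beta+e^{-z_0}\cdot11R^3e^a\eta
  =\big(1+11R^3e^{\ell+1}\big)\eta e^\beta .
\]
In the last round $a<\beta+\ell+1$, so
\[
  \ex\big[\ind_S\,(\sigma(t)-\sigma(z))^2\big]\le\ex[\ind_SJ(t,z)]\le11R^3e^{\ell+1}\eta e^\beta .
\]
The peeled sets and the final set $S$ partition $\R^d$ into at most $L\le R$ parts. Each part contributes $O(R^6)\,\eta e^{b^*}$ to $\ex[(p(\x)-\sigma(z))^2]$. The theorem follows from $\exc(p)\le2\eta+2\ex[(p(\x)-\sigma(z))^2]$.
\end{proof}

The value of $\eta$ need not be known. Given $\epsilon>0$, run the algorithm for $L=2,3,\dots$, stopping at the first $L$ with $CR^7e^{-L/2}\le\epsilon/2$. Then select the predictor of least squared error on $\poly(B,1/\epsilon)$ fresh samples. By \eqref{eq:split} and the monotonicity of $b^*$ in $L$, the result has excess error $O(R^7\eta e^{b^*})+\epsilon$ for any $\eta\in[\apx,e^{-2}]$. Since $\apx\le\opt$, we may take $\eta=\opt$ whenever $\opt\le e^{-2}$. The coefficient $B$ of $\sqrt{\ln(1/\opt)}$ is therefore also halved in \eqref{eq:ggks} as originally stated.

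\section{Tightness of the Guarantee for Logistic Regression}\label{sec:lr}

A sharper analysis of logistic regression could not have given Theorem~\ref{thm:upper}, as a one-dimensional example shows.

\begin{proposition}[Lower Bound for Logistic Loss Minimization]\label{prop:lr}
Let $\rho\ge\max\{2,2/B\}$ and $\eta=16\exp(-\rho^\gamma-2B\rho)$. There is a $(B,\gamma,\eta)$-instance on $\R\times[0,1]$, with $y=p^*(x)$, on which the minimizer $w\in[-B,B]$ of the logistic loss has excess error at least
\[
  \frac{\sigma'(B)^2}{16\rho^2}\cdot\eta\,e^{B\rho}.
\]
\end{proposition}

For fixed $B$ and $\gamma=2$, we have $\rho\ge\sqrt L-B$, and the error is $\Omega(\eta e^{B\sqrt L}/L)$. This matches \eqref{eq:ggks} up to a factor $O(L)$. For $\gamma=1$ the error is $\Omega(\eta^{(1+B)/(1+2B)}/L^2)$.

\begin{proof}
Let $b=B\rho\ge2$, $m=\exp(-\rho^\gamma)$ and $w=B-1/\rho\in(0,B)$. Put mass $m$ at $-\rho$, mass $me^{-b}$ at $1$, and the rest at $0$. Since $2m\le e^{-1}$, this marginal is $(1,\gamma)$-concentrated. Set
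\[
  p^*(0)=\tfrac12,\qquad p^*(1)=\sigma(B),\qquad
  p^*(-\rho)=\sigma(-w\rho)+\frac{e^{-b}}{\rho}\big(\sigma(B)-\sigma(w)\big).
\]
Both $p^*(-\rho)$ and $\sigma(-b)$ lie in $[0,4e^{-b}]\subseteq[0,1]$. Hence $w^*=B$ has excess error at most $16me^{-2b}=\eta$. The labels are chosen so that $\ex[(\sigma(wx)-y)x]=0$, so $w$ is the unique minimizer of the strictly convex logistic loss. Its error at $x=1$ alone is $me^{-b}(\sigma(B)-\sigma(w))^2\ge me^{-b}\sigma'(B)^2/\rho^2$.
\end{proof}

\section{Necessity of the Approximation Factor}\label{sec:lower}

We now prove our main result, which shows that Theorem~\ref{thm:upper} is optimal among efficient SQ algorithms.

\begin{theorem}[SQ Lower Bound at the Critical Depth]\label{theorem:main}\label{thm:lower}
Let $k$ be an integer with $1\le k\le L$, and let $d\ge(100L)^{18}$. Consider a possibly randomized SQ algorithm that makes at most $Q$ queries of tolerance $\tau$, where $Q/\tau^2\le d^{k/4}$, and outputs a measurable $p:\R^d\to\R$. Then there are a $(B,\gamma,\eta)$-instance with labels in $\{0,1\}$ and a valid oracle for which, with probability at least $9/10$,
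\[
  \exc(p)\ge\frac{\eta\,e^{b^*}}{(1500L)^{2k}} .
\]
\end{theorem}

For an algorithm with $Q/\tau^2\le\poly(d,1/\eta)$, take $d=\lceil1/\eta\rceil$ and a large constant $k$. For all small $\eta$, its error is then at least $\eta e^{b^*}/L^{O(1)}$. With Proposition~\ref{prop:values}, this proves Theorem~\ref{inf:lower}. For $\gamma=2$ and fixed $B$, taking $k$ proportional to $\sqrt L/\ln L$ shows more: error $\eta e^{cB\sqrt L}$ with a constant $c<1/2$ requires $Q/\tau^2\ge d^{\Omega(\sqrt L/\ln L)}$. An additive term $\epsilon$ in the guarantee does not help, since we may set $\epsilon=\eta$.

\paragraph{The construction.}
Let $b=b^*$ and let $\rho,r$ satisfy \eqref{eq:program}. Set
\[
  s=4L^2,\qquad \pi_1=\frac{e^{-b}}4,\qquad \pi_0=1-\pi_1,\qquad
  \kappa=\frac{\pi_1}{5(20s)^k},\qquad \delta=\frac{\eta e^{2b}}{10}\le\frac1{10}.
\]
We first describe the joint law of a hidden coordinate $t\in\R$ and the label. Along this coordinate, the target neuron will be $g(t)=\sigma(b(t/s-1))$. The heavy cluster is centered at $t=0$, where $g\approx e^{-b}$. The light cluster is centered at $t=s$ and is labeled exactly according to $g$. Its parts with labels $1$ and $0$ have densities
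\[
  \nu_1=g\,\varphi_s,\qquad\nu_0=(1-g)\,\varphi_s .
\]
We cancel their low-degree moments by perturbing the heavy cluster. The proofs of the next three lemmas are in Appendix~\ref{app:lower}.

\begin{lemma}[Moment Matching]\label{lem:match}
For $y\in\{0,1\}$, there is a function $\psi_y$ supported on $[-1,1]$ such that $\kappa|\psi_y|\le\pi_1\varphi/2$ and $\int t^j\psi_y(t)\,dt=\int t^j\nu_y(t)\,dt$ for $0\le j\le k$.
\end{lemma}

Define
\[
  A_y=\pi_y\varphi+\kappa(\nu_y-\psi_y),\qquad A=A_0+A_1 .
\]
Then $A_y\ge0$, and $A_y$ has the same moments of degree $0,\dots,k$ as $\pi_y\varphi$. In particular, $A$ is a probability density. It satisfies
\begin{equation}\label{eq:sandwich}
  \varphi/2\le A\le2\varphi+\kappa\varphi_s .
\end{equation}
Let $n=d-1$. For a unit vector $\vv\in\R^n$, we define $D_\vv$ as follows.
\begin{itemize}
\item With probability $1-\delta$, let $\x=0$ and let $y$ be a uniform bit.
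\item With probability $\delta$, draw $(t,y)$ with density $A_y(t)$. Let $\uu=t\vv+\uu_\perp$, where $\uu_\perp$ is an independent standard Gaussian in $\vv^\perp$, and let $\x=(\rho,\frac rs\uu)$.
\end{itemize}
The reference distribution $D_0$ is defined in the same way with $\pi_y\varphi$ in place of $A_y$. In its second branch, $\uu\sim\Normal(0,I_n)$ is independent of $y$, so $D_0$ does not depend on $\vv$.

\begin{lemma}[Validity of the Instances]\label{lem:valid}
Every $D_\vv$ is a $(B,\gamma,\eta)$-instance, with $\w^*=(-\frac b\rho,\frac br\vv)$.
\end{lemma}

The three constraints in \eqref{eq:program} enter this lemma as the bounds on the norm of $\w^*$, on the tail due to the heavy cluster, and on the tail due to the light cluster. The last ingredient is a version of the correlation bound of \cite{DKS17} that does not pay for the very large $\chi^2$-divergence of the light cluster.

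\begin{lemma}[Hidden Directions]\label{lem:hidden}
Let $f:\R\to\R$ satisfy $|f|\le\frac12(1+\varphi_s/\varphi)$ and $\ex[G^jf(G)]=0$ for $0\le j\le k$. Suppose that $n\ge4(k+1)s^4$. Then for every $q:\R^n\to[-1,1]$ and a uniformly random unit vector $\vv$,
\[
  \ex_\vv\Big[\Big(\ex_{\uu\sim\Normal(0,I_n)}[q(\uu)f(\vv\cdot\uu)]\Big)^2\Big]
  \le\zeta^2:=5\Big(\frac{4(k+1)s^4}{n}\Big)^{(k+1)/2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Our assumption on $d$ gives $4(k+1)s^4/n\le4096L^9/d\le d^{-1/2}$, so $\zeta^2\le5d^{-(k+1)/4}$. The functions $f_y=(A_y-\pi_y\varphi)/(\pi_1\varphi)$ satisfy the hypotheses of Lemma~\ref{lem:hidden}. For any query $q$,
\[
  \ex_{D_\vv}[q]-\ex_{D_0}[q]
  =\delta\pi_1\sum_{y\in\{0,1\}}\ \ex_{\uu\sim\Normal(0,I_n)}\Big[q\big((\rho,\tfrac rs\uu),y\big)\,f_y(\vv\cdot\uu)\Big].
\]
Consequently,
\begin{equation}\label{eq:query}
  \ex_\vv\Big[\big(\ex_{D_\vv}[q]-\ex_{D_0}[q]\big)^2\Big]\le(2\delta\pi_1\zeta)^2 .
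\end{equation}

\emph{The queries reveal nothing.} Let the oracle answer $\ex_{D_0}[q]$ whenever this is a valid answer, and answer exactly otherwise. Fix the random bits of the algorithm and run it with the answers $\ex_{D_0}[q]$. This determines at most $Q$ queries and a predictor $p$, none of which depends on $\vv$. By \eqref{eq:query}, Markov's inequality and $2\delta\pi_1\le1/20$, the probability over $\vv$ that one of these answers is invalid for $D_\vv$ is at most $Q\zeta^2/(400\tau^2)\le1/80$. For every other $\vv$, the algorithm outputs $p$. Clipping $p$ to $[0,1]$ can only reduce its excess error, so we assume that it takes values in $[0,1]$.

\emph{Knowing $\vv$ is valuable.} In the second branch of $D_\vv$ we have $p^*=A_1(t)/A(t)$, which has mean $\pi_1$ and variance
\[
  V=\int\frac{(A_1-\pi_1A)^2}{A}\,dt .
\]
For $t\ge s$, we have $\psi_0=\psi_1=0$ and $g\ge1/2$, so $A_1-\pi_1A=\kappa(g-\pi_1)\varphi_s\ge\kappa\varphi_s/4$. On the same range $\varphi\le e^{-s^2/2}\varphi_s\le\kappa\varphi_s$, because
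\[
  \ln(1/\kappa)\le L/2+\ln20+L\ln(80L^2)\le8L^4=s^2/2 .
\]
Thus $A\le2\kappa\varphi_s$ for $t\ge s$, and $V\ge\frac{\kappa}{32}\int_s^\infty\varphi_s=\kappa/64$.

\emph{The output has large error.} Let $E_0=(1-\delta)/4+\delta\pi_0\pi_1$. Every predictor has squared error at least $E_0$ under $D_0$, while $p^*$ has squared error $E_0-\delta V$ under $D_\vv$. Let $q_p(\x,y)=(y-p(\x))^2\in[0,1]$. By \eqref{eq:split}, the excess error under $D_\vv$ satisfies
\[
  \exc(p)\ge\frac{\delta\kappa}{64}-\big|\ex_{D_\vv}[q_p]-\ex_{D_0}[q_p]\big| .
\]
By \eqref{eq:query}, the last term exceeds $\delta\kappa/128$ with probability at most
\[
  \Big(\frac{256\,\pi_1\zeta}{\kappa}\Big)^2
  \le5\cdot1280^2\,(6400L^4)^k\,d^{-(k+1)/4}\le\frac1{100},
\]
where we used $d^{1/4}\ge10^9L^4$. So, with probability at least $9/10$ over $\vv$, the output has excess error at least
\[
  \frac{\delta\kappa}{128}=\frac{\eta e^b}{25600\,(80L^2)^k}\ge\frac{\eta e^b}{(1500L)^{2k}} .
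\]
This holds for every choice of the random bits. By averaging, it holds for some fixed $\vv$ with probability at least $9/10$ over those bits.
\end{proof}

Finally, we return to \eqref{eq:ggks} in its original form.

\begin{corollary}[Lower Bound for the Total Squared Error]\label{cor:affine}
If all queries of the algorithm in Theorem~\ref{thm:lower} are affine in the label, then there are a distribution over $\R^d\times[0,1]$ with a $(1,\gamma)$-concentrated marginal and $\opt\le\eta$, and a valid oracle, for which $\err(p)\ge\eta e^{b^*}/(1500L)^{2k}$ with probability at least $9/10$.
\end{corollary}

\begin{proof}
In the hard instance, replace $y$ by $p^*(\x)$. The expectations of the queries do not change, and now $\err=\exc$ and $\opt=\apx$.
\end{proof}

The gradient of the squared loss is affine in the label. In the SQ model, therefore, constant-factor guarantees for gradient methods, such as that of \cite{DKTZ22}, cannot be extended to all subgaussian marginals, even for $B=1$.

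\begin{thebibliography}{DKKTZ22}

\bibitem[CKMY20]{CKMY20}
S.~Chen, F.~Koehler, A.~Moitra, and M.~Yau.
Classification under misspecification: Halfspaces, generalized linear models, and connections to evolvability.
In \emph{NeurIPS}, 2020. arXiv:2006.04787.

\bibitem[DGT19]{DGT19}
I.~Diakonikolas, T.~Gouleakis, and C.~Tzamos.
Distribution-independent PAC learning of halfspaces with Massart noise.
In \emph{NeurIPS}, 2019.

\bibitem[DKKTZ22]{DKKTZ22}
I.~Diakonikolas, D.~M. Kane, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Learning general halfspaces with general Massart noise under the Gaussian distribution.
In \emph{STOC}, 2022. arXiv:2108.08767.

\bibitem[DKMR22]{DKMR22}
I.~Diakonikolas, D.~M. Kane, P.~Manurangsi, and L.~Ren.
Hardness of learning a single neuron with adversarial label noise.
In \emph{AISTATS}, 2022.

\bibitem[DKS17]{DKS17}
I.~Diakonikolas, D.~M. Kane, and A.~Stewart.
Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures.
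In \emph{FOCS}, 2017.

\bibitem[DKTZ22]{DKTZ22}
I.~Diakonikolas, V.~Kontonis, C.~Tzamos, and N.~Zarifis.
Learning a single neuron with adversarial label noise via gradient descent.
In \emph{COLT}, 2022.

\bibitem[EHN96]{EHN96}
H.~W. Engl, M.~Hanke, and A.~Neubauer.
\emph{Regularization of Inverse Problems}. Kluwer, 1996.

\bibitem[FCG20]{FCG20}
S.~Frei, Y.~Cao, and Q.~Gu.
Agnostic learning of a single neuron with gradient descent.
In \emph{NeurIPS}, 2020.

\bibitem[GGK20]{GGK20}
S.~Goel, A.~Gollakota, and A.~R. Klivans.
Statistical-query lower bounds via functional gradients.
In \emph{NeurIPS}, 2020.

\bibitem[GGKS23]{GGKS23}
A.~Gollakota, P.~Gopalan, A.~R. Klivans, and K.~Stavropoulos.
Agnostically learning single-index models using omnipredictors.
In \emph{NeurIPS}, 2023.

\bibitem[GV25]{GV25}
A.~Guo and A.~Vijayaraghavan.
Agnostic learning of arbitrary ReLU activation under Gaussian marginals.
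In \emph{COLT}, 2025. arXiv:2411.14349.

\bibitem[Kea98]{Kea98}
M.~Kearns.
Efficient noise-tolerant learning from statistical queries.
\emph{Journal of the ACM}, 45(6), 1998.

\bibitem[KKKS11]{KKKS11}
S.~M. Kakade, A.~T. Kalai, V.~Kanade, and O.~Shamir.
Efficient learning of generalized linear and single index models with isotonic regression.
In \emph{NeurIPS}, 2011.

\bibitem[NJLS09]{NJLS09}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM Journal on Optimization}, 19(4), 2009.

\bibitem[O'D14]{OD14}
R.~O'Donnell.
\emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.

\bibitem[SSS11]{SSS11}
S.~Shalev-Shwartz, O.~Shamir, and K.~Sridharan.
Learning kernel-based halfspaces with the 0-1 loss.
\emph{SIAM Journal on Computing}, 40(6), 2011.

\bibitem[WZDD25]{WZDD25}
P.~Wang, N.~Zarifis, I.~Diakonikolas, and J.~Diakonikolas.
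Robustly learning monotone single-index models.
arXiv:2508.04670, 2025.

\end{thebibliography}

\appendix

\section{Technical Lemmas}\label{app:tech}

\begin{proof}[Proof of Proposition \ref{prop:values}]
Let $b_0$ be the positive root of $b+(2b/B)^\gamma=L$. Since $\rho^{-2}+r^{-2}\ge4/(\rho^2+r^2)$, the first and third constraints in \eqref{eq:program} imply $b^*\le b_0$. The choice $b=b_0$, $\rho=r=\sqrt2\,b_0/B$ meets these two constraints with equality. Hence $b^*=b_0$ whenever it also meets the second, that is, whenever
\begin{equation}\label{eq:balanced}
  2^{-\gamma/2}(L-b_0)\le L-2b_0 .
\end{equation}
For $\gamma=2$, the root $b_0$ is the stated expression, and \eqref{eq:balanced} reads $b_0\le L/3$, which is equivalent to $L\ge\frac32B^2$. For fixed $\gamma>1$ and $B$, we have $b_0=(\frac B2+o(1))L^{1/\gamma}=o(L)$, so \eqref{eq:balanced} holds for large $L$.

For $\gamma=1$, the constraints are invariant under scaling $(b,\rho,r,L)$, so $b^*/L$ depends only on $B$. Here $b_0=BL/(2+B)$, and \eqref{eq:balanced} reads $B\le2-\sqrt2$. Finally, for any $0<c<1/2$, the choice $b=r=cL$, $\rho=(1-2c)L$ is feasible once $B$ is large enough.
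\end{proof}

\begin{proposition}[Implementation]\label{prop:implement}
The algorithm of Section~\ref{sec:upper} can be run within the resource bounds of Theorem~\ref{thm:upper}, so that with probability at least $9/10$ Step 1 succeeds in every round.
\end{proposition}

\begin{proof}
Feasibility in \eqref{eq:program} is monotone in $b$. For a given $b<L/2$, let $U=(L-b)^{2/\gamma}$. The best choice is then $\rho^2=\min\{U/2,(L-2b)^{2/\gamma}\}$ and $r^2=U-\rho^2$. So $\beta$ can be found by bisection. In each round, $S$ is an intersection of at most $L$ known slabs, so membership is easy to test.

For a unit vector $\vv$, concentration gives $\ex[(\vv\cdot\x)^2]\le\Gamma(1+2/\gamma)\le2$. Hence $F$ is convex and $H$-smooth with $H=\lambda+1/2$. Since $a\le L/2+1$, we also have $\lambda B^2\le11R^3$. Suppose that $\w$ minimizes $F$ over the ball of radius $B$ up to an additive $\epsilon'$. For any $\w'$ in the ball and $u\in(0,1]$, smoothness along the segment from $\w$ to $\w'$ gives
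\[
  \nabla F(\w)\cdot(\w-\w')\le\epsilon'/u+2uHB^2 .
\]
With $u=\min\{1,\eta/(4HB^2)\}$ and $\epsilon'=u\eta/2$, the right side is at most $\eta$. It therefore suffices to minimize $F$ to inverse polynomial accuracy $\epsilon'$.

We use the standard guarantee for projected stochastic gradient descent \cite{NJLS09}: on a ball of radius $B$, with unbiased gradients of second moment at most $M^2$, the average of $T$ iterates has expected suboptimality $O(BM/\sqrt T)$. A fresh sample gives the gradient estimate $\ind_S(\x)(\sigma(\w\cdot\x)-y)\x+\lambda\w$, for which we may take $B^2M^2=4dB^2+2(\lambda B^2)^2$. Polynomially many steps bring the expected suboptimality to $\epsilon'/(10L)$. Markov's inequality and a union bound over the rounds complete the argument.

In the SQ model, we estimate each coordinate of the gradient with one query that is affine in $y$, after clipping that coordinate of $\x$ at a polynomially large value and rescaling. The second moment bound makes the clipping bias inverse polynomially small. An error of norm at most $\epsilon'/(4B)$ in each gradient adds at most $\epsilon'/2$ to the suboptimality of projected gradient descent, so inverse polynomial tolerance suffices.
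\end{proof}

\section{Proofs from Section \ref{sec:lower}}\label{app:lower}

\subsection{Proof of Lemma \ref{lem:match}}

Let $P_j$ be the Legendre polynomials. They are orthogonal on $[-1,1]$ with $\int_{-1}^1P_j^2=1/(j+\frac12)$. They satisfy $|P_j(t)|\le1$ for $|t|\le1$ and $|P_j(t)|\le(2|t|)^j$ for $|t|\ge1$. Define
\[
  \psi_y(t)=\ind\{|t|\le1\}\sum_{j=0}^k\big(j+\tfrac12\big)P_j(t)\int_\R P_j\,\nu_y .
\]
By orthogonality, $\int P_j\psi_y=\int P_j\nu_y$ for $j\le k$, so the moments agree. Since $0\le\nu_y\le\varphi_s$ and $(\ex|G|^k)^{1/k}\le\sqrt k\le s$, for $j\le k$ we have
\[
  \Big|\int_\R P_j\,\nu_y\Big|\le\ex\big[(1+2|s+G|)^k\big]\le(5s)^k .
\]
Hence $|\psi_y|\le\frac12(k+1)^2(5s)^k\le\frac12(20s)^k$, which gives $\kappa|\psi_y|\le\pi_1/10$. The claim follows because $\varphi\ge1/5$ on $[-1,1]$. \qed

\subsection{Proof of Lemma \ref{lem:valid}}

The first constraint in \eqref{eq:program} says that $\|\w^*\|\le B$.

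\emph{Approximation error.} At $\x=0$, both the neuron and $p^*$ equal $1/2$. In the second branch, $\sigma(\w^*\cdot\x)=g(t)$. Since $\nu_1=g(\nu_0+\nu_1)$,
\[
  |A_1-gA|=\big|(\pi_1-g)\varphi-\kappa\big((1-g)\psi_1-g\psi_0\big)\big|
  \le\big(\tfrac32\pi_1+g\big)\varphi .
\]
We use $A\ge\varphi/2$, $g(t)\le e^{-b+bt/s}$ and $b/s\le1/16$. The excess error of the neuron is
\[
  \delta\int\frac{(A_1-gA)^2}{A}\,dt
  \le2\delta\,\ex\Big[\big(\tfrac32\pi_1+g(G)\big)^2\Big]
  \le4\delta e^{-2b}\Big(\tfrac9{64}+e^{2b^2/s^2}\Big)\le5\delta e^{-2b}\le\eta .
\]

\emph{Concentration.} Let $\rho_1=\sqrt{\rho^2+r^2}$ and $c=r/s$. By \eqref{eq:program}, $\rho_1\le L$, and so $c\le1/(4L)$. We claim that
\begin{equation}\label{eq:tail}
  \pr[\mu+c|G|\ge u]\le\exp(1+\mu^\gamma-u^\gamma)\qquad\text{for all }\mu\in[0,L],\ u\ge0 .
\end{equation}
This is trivial for $u\le\mu$. For $u=\mu+x$ with $x>0$, the left side is at most $\exp(-x^2/(2c^2))\le\exp(-8L^2x^2)$, while
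\[
  u^\gamma-\mu^\gamma\le\gamma x\,u^{\gamma-1}\le2x(1+L+x)\le1+\big((1+L)^2+2\big)x^2\le1+8L^2x^2 .
\]
This proves \eqref{eq:tail}.

By \eqref{eq:sandwich}, the law of $\uu$ is at most $2\,\Normal(0,I_n)+\kappa\,\Normal(s\vv,I_n)$ as a measure. Under these two Gaussians, $\x$ has mean $(\rho,0)$ and $(\rho,r\vv)$, respectively, and standard deviation at most $c$ in every direction. For any unit vector $\ee\in\R^d$ and $u>0$, inequality \eqref{eq:tail}, the last two constraints in \eqref{eq:program}, and $\kappa\le e^{-b}$ give
\[
  \pr[|\ee\cdot\x|\ge u]
  \le\delta\,e^{1-u^\gamma}\big(2e^{\rho^\gamma}+\kappa e^{\rho_1^\gamma}\big)
  \le3\delta\,e^{L-2b}\,e^{1-u^\gamma}
  =\frac{3e}{10}\,e^{-u^\gamma}\le e^{-u^\gamma}.
\]
The case $u=0$ is trivial. \qed

\subsection{Proof of Lemma \ref{lem:hidden}}

Let $f_\vv(\uu)=f(\vv\cdot\uu)$, and take inner products with respect to $\Normal(0,I_n)$. Let $\hat f_j$ be the coefficients of $f$ in the orthonormal Hermite basis, which vanish for $j\le k$. For standard normals $G,G'$ with correlation $\theta$, we have (see \cite[Chapter 11]{OD14})
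\[
  K(\theta):=\ex[f(G)f(G')]=\sum_{j>k}\hat f_j^{\,2}\,\theta^j .
\]
In particular, $\langle f_\vv,f_{\vv'}\rangle=K(\vv\cdot\vv')$. By Cauchy--Schwarz and $\|q\|_{L^2}\le1$,
\begin{equation}\label{eq:tensor}
  \ex_\vv\big[\langle q,f_\vv\rangle^2\big]
  =\Big\langle q\otimes q,\ \ex_\vv[f_\vv\otimes f_\vv]\Big\rangle
  \le\Big(\ex_{\vv,\vv'}\big[K(\vv\cdot\vv')^2\big]\Big)^{1/2},
\end{equation}
where $\vv'$ is an independent copy of $\vv$.

The ratio $\Lambda(t)=\varphi_s(t)/\varphi(t)=e^{st-s^2/2}$ has $\ex[\Lambda(G)]=1$ and $\ex[\Lambda(G)\Lambda(G')]=e^{\theta s^2}$. The bound on $|f|$ therefore gives $K(\theta)\le e^{\theta s^2}$ for $\theta\in[0,1]$. For $\theta\in[-1,1]$, let $\theta'=\max\{|\theta|,s^{-2}\}$. The series for $K$ has nonnegative coefficients and starts at degree $k+1$, so
\[
  |K(\theta)|\le(|\theta|/\theta')^{k+1}K(\theta')\le(s^2|\theta|)^{k+1}e^{1+s^2|\theta|}.
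\]
Now let $\theta=\vv\cdot\vv'$. This variable is symmetric, and its even moments are at most those of $\Normal(0,1/n)$. Hence $\ex[\theta^{4k+4}]\le((4k+4)/n)^{2k+2}$ and $\ex[e^{4s^2|\theta|}]\le2e^{8s^4/n}\le2e$. One more application of Cauchy--Schwarz gives
\[
  \ex[K(\theta)^2]\le e^2\sqrt{2e}\,\Big(\frac{4(k+1)s^4}{n}\Big)^{k+1}\le\zeta^4 .
\]
Together with \eqref{eq:tensor}, this proves the lemma. \qed

\end{document}
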